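# HOW FAR THE EIGENVALUES OF AN ALGEBRA AUTOMORPHISM DETERMINE GLOBAL UNIQUENESS IN LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gowda and Sznajder proved that an algebra automorphism of the Lorentz space has the global uniqueness (**GUS**) property exactly when $-1$ is not an eigenvalue. We study how far a criterion in terms of eigenvalues can be extended. Among simple Euclidean Jordan algebras, the spectrum as a set decides the **GUS**-property of algebra automorphisms only in rank at most two. When multiplicities are counted, it also does so in the $3\times3$ complex, $4\times4$ quaternion and $3\times3$ octonion Hermitian algebras, where the only additional test is one linear equation in the rotation angles. In contrast, we construct two orthogonally similar automorphisms, one with the **GUS**-property and one without even the $\mathbf R_0$-property, on real symmetric matrices of every order $n\ge3$ and on complex Hermitian matrices of every order $n\ge4$. We do the same on quaternion Hermitian matrices of order $3$ and of every order $n\ge 6$ congruent to $1$ modulo $3$ or modulo $5$. The other quaternion orders $n\geq 5$ are the only simple algebras left undecided.

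**Key Words.** Euclidean Jordan algebra, algebra automorphism, **GUS**-property, $\mathbf R_0$-property, cospectral transformations, homometric sets.

**Mathematics Subject Classification.** Primary 90C33, 17C55, Secondary 15A18, 17C30

## 1. Introduction

Let $V$ be a Euclidean Jordan algebra with cone of squares $K$. For a linear transformation $L$ on $V$ and $q\in V$, the problem $\mathrm{LCP}(L,K,q)$ asks for an $x$ with

$$x\in K,\qquad L(x)+q\in K,\qquad \langle L(x)+q,x\rangle=0 .$$

The transformation $L$ has the **GUS**-property if there is exactly one solution for each $q$. It has the $\mathbf R_0$-property if zero is the only solution for $q=0$.

Global uniqueness is in general hard to recognize, so criteria that use only the eigenvalues of $L$ are of particular interest. For algebra automorphisms, the following results are known.

(1) On the Lorentz space $\mathcal L^n$, Gowda and Sznajder [7, Theorem 5.1] showed that the **GUS**-property, the $\mathbf R_0$-property and the condition $-1\notin\sigma(L)$ are equivalent. (The **GUS**-property of arbitrary transformations on $\mathcal L^n$ was later characterized by Yang and Yuan [13].)

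(2) On any algebra, the $\mathbf R_0$-property implies $-1\notin\sigma(L)$. The converse fails on $R^3$ and on the algebra $\mathcal S^3$ of real symmetric $3\times 3$ matrices [7, Theorem 4.2, Examples 7 and 8].

(3) For $X\mapsto UXU^T$ on $\mathcal S^n$, each of the two properties holds exactly when $U$ or $-U$ is positive definite. This is due to Bhimasankaram et al. [2] and Gowda, Song, and Ravindran [5].

Item (2) rules out one particular spectral test, and item (3) involves the eigenvalues of $U$ rather than those of $L$. So it remains to ask whether *some* condition on the eigenvalues of $L$ can take the place of $-1\notin\sigma(L)$.

Call $V$ *spectrally determined* if, whenever two algebra automorphisms of $V$ have the same characteristic polynomial, both or neither have the **GUS**-property. Automorphisms are orthogonal transformations, so two with the same characteristic polynomial are orthogonally similar. Hence, if $V$ is not spectrally determined, no invariant of orthogonal similarity can decide global uniqueness on $V$.

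Write $\mathcal H_n$, $\mathcal Q_n$ and $\mathcal O_3$ for the algebras of complex, quaternion and octonion Hermitian matrices. Our main result is the following.

**THEOREM 1.1.** *Let $V$ be a simple Euclidean Jordan algebra that is not isomorphic to $\mathcal Q_n$ with $n\ge5$. Then $V$ is spectrally determined if and only if it has rank at most two or is isomorphic to one of*
$$\mathcal H_3,\qquad \mathcal Q_4,\qquad \mathcal O_3 .$$
*For $n\ge 5$, the algebra $\mathcal Q_n$ is not spectrally determined if $n\equiv1 \pmod 3$ or $n\equiv 1\pmod 5$.*

Thus the answer alternates no, yes, no, yes along the chain $\mathcal S^3\subset\mathcal H_3\subset\mathcal Q_3\subset\mathcal O_3$. We do not settle the remaining quaternion orders $n=5,8,9,12,\dots$.

The paper is organized as follows.

- In Section 3, we prepare a tool. For an algebra automorphism, the **GUS** and $\mathbf R_0$ properties both amount to being the exponential of a derivation of norm less than $\pi$. (Whether these two properties coincide was asked in [7].)
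- In Section 4, we find the best condition on the set $\sigma(L)$ that guarantees global uniqueness in all algebras. We also show that this set does not decide the property in any simple algebra of rank at least three.
- In Section 5, we construct the examples needed for Theorem 1.1.
- In Section 6, we give explicit eigenvalue tests on $\mathcal H_3$, $\mathcal Q_4$ and $\mathcal O_3$.

The constructions are related to two classical problems: recovering a set from its differences (Patterson [10], Rosenblatt and Seymour [11]) and from its pairwise sums (Selfridge and Straus [12]). Here the sets lie on a circle, and there is an extra constraint. In the complex case, for instance, one set must fit in an open semicircle while the other must not.

## 2. Preliminaries

**2.1. Euclidean Jordan algebras.** Our reference is [4]. We use the inner product $\langle x,y\rangle=\mathrm{trace}(x\circ y)$ and denote the unit by $e$. The quadratic representation of $a$ is $P_a$. The groups of algebra automorphisms and cone automorphisms are $Aut(V)$ and $Aut(K)$.

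The *support* of $x$ is the sum of the spectral idempotents belonging to its nonzero eigenvalues. We write $n_+(x)$ and $n_-(x)$ for the numbers of positive and negative eigenvalues of $x$; their sum is the rank of $x$. We use the following standard facts.

(F1) For an idempotent $p$, the space $V_p=\{x:p\circ x=x\}$ is a Euclidean Jordan algebra with cone $K_p=K\cap V_p$, and $P_p$ is the orthogonal projection onto it. If $z$ has support $p$, the range of $P_z$ is $V_p$. If $V$ is simple and $p$ has rank two, then $V_p$ is a Lorentz space. Any two distinct primitive idempotents lie in some $V_p$ with $p$ of rank two.

(F2) Every $G\in Aut(K)$ satisfies $P_{G(z)}=GP_zG^T$ and preserves $n_+$ and $n_-$; for the latter see [9]. Since $P_p$ is the limit of the cone automorphisms $P_{p+t(e-p)}$ as $t\downarrow0$, it does not increase rank.

(F3) $Aut(V)$ consists of the cone automorphisms that fix $e$, and its elements are orthogonal. A derivation $D$ is skew-symmetric, satisfies $e^D\in Aut(V)$, and has $D(p)\perp V_p$ for each idempotent $p$.

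**2.2. Complementarity concepts.** A transformation $L$ has the **P**-property if zero is the only $x$ that operator commutes with $L(x)$ and satisfies $-x\circ L(x)\in K$. This property excludes the eigenvalue $-1$. By [8],
$$\mathbf{GUS}\Rightarrow\mathbf P\Rightarrow\mathbf R_0 .$$
For $\Gamma\in Aut(K)$, a change of variables shows that $L\mapsto\Gamma^TL\Gamma$ preserves the **GUS** and $\mathbf R_0$ properties.

**PROPOSITION 2.1** ([7, Proposition 3.1]). *Suppose that $L(K)\subseteq K$. Then $L$ has the $\mathbf R_0$-property if and only if $\langle L(c),c\rangle>0$ for all primitive idempotents $c$. In that case $\mathrm{LCP}(L,K,q)$ is solvable for every $q$.*

**2.3. Automorphisms.** Let $L\in Aut(V)$ with $-1\notin\sigma(L)$. The *angles* $\theta_1\ge\theta_2\ge\cdots$ of $L$ are the arguments in $(0,\pi)$ of its eigenvalues, listed with multiplicity and followed by zeros.

For $n\ge 3$, the automorphisms of $\mathcal S^n$, $\mathcal H_n$ and $\mathcal Q_n$ are the maps
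$$M_U(X)=UXU^*,$$
with $U$ unitary over the respective scalars, together with the maps $X\mapsto U\overline XU^*$ on $\mathcal H_n$.

Since $\langle M_U(uu^*),uu^*\rangle=|u^*Uu|^2$, the map $M_U$ has the $\mathbf R_0$-property exactly when $u^*Uu\neq0$ for all $u\ne0$. The numerical range of a complex unitary matrix is the convex hull of its eigenvalues. Hence, on $\mathcal H_n$,

$$M_U\in\mathbf R_0\iff\text{the eigenvalues of }U\text{ lie in an open semicircle}.\tag{2.1}$$

For $V=\mathcal Q_n$ $(n\ge3)$ and $V=\mathcal O_3$, the group $Aut(V)$ is compact and connected. Each automorphism is therefore conjugate to an element of a maximal torus $T$, and $T$ can be chosen to fix a Jordan frame $\{e_j\}$. The zero weight space is the span of the frame. The nonzero weights of $T$ on the complexification of $V$ have multiplicity one and form a root system $\Phi$, as follows.

- On $\mathcal Q_n$, the torus consists of the maps $M_U$ with $U=\mathrm{diag}(e^{i\varphi_1},\dots,e^{i\varphi_n})$. The Peirce space $V_{jk}$ carries the weights $\pm\varphi_j\pm\varphi_k$. Thus $\Phi$ has type $D_n$.
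- On $\mathcal O_3$, the torus lies in $\mathrm{Spin}(8)\subset F_4$. The three spaces $V_{jk}$ carry the vector representation and the two half-spin representations [1]. Their weights are $\pm\varphi_j$ $(1\le j\le4)$, and $\frac12(\pm\varphi_1\pm\varphi_2\pm\varphi_3\pm\varphi_4)$ with an even, respectively odd, number of minus signs. These $24$ short roots of $F_4$ form a system of type $D_4$.

In both cases, three roots with sum zero belong to spaces $V_{jk},V_{kl},V_{jl}$ with $j,k,l$ distinct.

A real linear functional $\ell$ on the span of $\Phi$ is called a *lift* of $L\in T$ if $L$ acts on the weight space of each $\alpha\in\Phi$ by $e^{i\ell(\alpha)}$. Every $L\in T$ has lifts. Each lift gives $L=e^D$, where $D$ is the derivation in the Lie algebra of $T$ that acts on these spaces by $i\ell(\alpha)$.

## 3. Logarithms of algebra automorphisms

We first carry item (2) of the Introduction over to certain cone automorphisms.

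**LEMMA 3.1.** *Let $G\in Aut(K)$ have the $\mathbf R_0$-property. Assume that $V$ is $\mathcal L^n$ or $\mathcal O_3$, or else that $V$ is $\mathcal H_n$ or $\mathcal Q_n$ and $G(X)=AXA^*$ for some matrix $A$. Then $-1\notin\sigma(G)$.*

*Proof.* Let $V=\mathcal L^n$ and $J=\mathrm{diag}(1,-1,\dots,-1)$. By the Perron–Frobenius theorem for cones, $JG$ has an eigenvector $u\in K$. Thus $G(u)=\lambda Ju$ with $\lambda>0$.

If $u$ were on the boundary of $K$, we would have $\langle G(u),u\rangle=0$. Hence $u$ is an interior point, and $Ju$ is a positive multiple of $u^{-1}$. It follows that $P_{\sqrt u}\,G\,P_{\sqrt u}$ maps $e$ to a positive multiple of $e$. By (F3), it is a positive multiple of an algebra automorphism. It has the $\mathbf R_0$-property, and so it has the **GUS**-property by item (1). Therefore $G$ has the **GUS**-property, and $-1\notin\sigma(G)$.

In the other cases, suppose that $-1\in\sigma(G)$. It suffices to find an idempotent $p$ of rank two such that $G(V_p)=V_p$ and $-1$ is an eigenvalue of $G$ on $V_p$. This contradicts the Lorentz case.

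On $\mathcal O_3$, let $G(z)=-z\ne0$. By (F2), $n_+(z)=n_-(z)$, so the support $p$ of $z$ has rank two. Also $P_z=GP_zG^T$, which gives $G(V_p)=V_p$.

On $\mathcal H_n$ or $\mathcal Q_n$, bring $A$ to upper triangular form by a unitary similarity, with complex diagonal entries $\lambda_1,\dots,\lambda_n$. This can be done with the eigenvalues in any order; see [15] for the quaternion Schur form. When the Peirce spaces $V_{jk}$ are ordered by $j+k$, the map $G$ is block triangular with diagonal blocks $x\mapsto\lambda_jx\bar\lambda_k$. The eigenvalue $-1$ must come from a block with $j\ne k$. We choose the Schur form in which these two eigenvalues come first, and take $p=e_1+e_2$. ∎

The normalization in the next proof comes from the work on the $\mathbf P_2$ and ultra **P** properties in [5], [6].

**LEMMA 3.2.** *Under the assumptions of Lemma 3.1, $G$ has the **GUS**-property.*

*Proof.* Solutions exist by Proposition 2.1. Suppose that $x_1\ne x_2$ solve the same problem, and put $y_j=G(x_j)+q$. Let $p$ be the support of $x_1+x_2$. After replacing $G$ by $P_aGP_a$, where $a=\sqrt{x_1+x_2}+e-p$, we may assume that $x_1+x_2=p$.

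Let $G_p$ be the restriction of $P_pG$ to $V_p$. It maps $K_p$ into itself and has the $\mathbf R_0$-property. We claim that $G_p\in Aut(K_p)$.

By (F2), $G_p$ does not increase rank, so it maps the boundary of $K_p$ into that boundary. On the other hand, $G_p(p)$ is an interior point, because $\langle G(p),c\rangle\ge\langle G(c),c\rangle>0$ for all primitive idempotents $c\in V_p$. If some $x\notin K_p$ had $G_p(x)\in K_p$, the open segment from $p$ to $x$ would contain a boundary point with an interior image. Thus the preimage of $K_p$ under $G_p$ is $K_p$. In particular $G_p$ is injective, and the claim follows.

Put $z=x_1-x_2$ and $v_j=P_p(y_j)\in K_p$. Then
$$x_1=\tfrac12(p+z),\qquad x_2=\tfrac12(p-z),\qquad \langle x_j,v_j\rangle=0,\qquad G_p(z)=v_1-v_2 .$$
Let $c_\pm$ be the spectral idempotents of $z$ for the values $\pm1$, taken to be zero if the value is not an eigenvalue. Complementarity gives $v_1\in K_{c_-}$ and $v_2\in K_{c_+}$. By (F2),
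$$n_+(z)=\operatorname{rank}v_1\le\operatorname{rank}c_-\le n_-(z)=\operatorname{rank}v_2\le\operatorname{rank}c_+\le n_+(z).$$
So equality holds throughout. Hence $z=c_+-c_-$, the supports of $v_1,v_2$ are $c_-,c_+$, and $p$ has rank at least two.

In $V_p$, put $b=v_1+v_2+p-c_+-c_-$ and $\Gamma=P_{b^{-1/4}}$. The nonzero element $z'=\Gamma^{-1}(z)=\sqrt{v_2}-\sqrt{v_1}$ satisfies
$$\Gamma G_p\Gamma(z')=\Gamma(v_1-v_2)=-z'.$$
But $\Gamma G_p\Gamma$ satisfies the assumptions of Lemma 3.1 on $V_p$. This is a contradiction. ∎

**THEOREM 3.3.** *Let $V$ be any Euclidean Jordan algebra and $L\in Aut(V)$. The following are equivalent:*

*(i) $L$ has the **GUS**-property.*

*(ii) $L$ has the $\mathbf R_0$-property.*

*(iii) $L=e^D$ for a derivation $D$ with operator norm $\|D\|<\pi$.*

*If $V$ is $\mathcal Q_n$ $(n\ge3)$ or $\mathcal O_3$ and $L\in T$, these conditions are also equivalent to*

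*(iv) $L$ has a lift $\ell$ with $|\ell(\alpha)|<\pi$ for all $\alpha\in\Phi$.*

*Proof.* We already know that (i) ⇒ (ii) and (iv) ⇒ (iii).

Assume (iii). Fix a primitive idempotent $c$, and put $c_t=e^{tD}(c)$ and $\phi(t)=\langle c_t,c\rangle\in[0,1]$. When $0<\phi(t)<1$, choose $p$ of rank two with $c,c_t\in V_p$. The vectors $u=c-p/2$ and $v=c_t-p/2$ have squared length $\frac12$ and inner product $\phi-\frac12$. By (F3),
$$|\phi'(t)|=|\langle D(v),u\rangle|\le\|D\|\sqrt{\|u\|^2\|v\|^2-\langle u,v\rangle^2}=\|D\|\sqrt{\phi(1-\phi)} .$$
So $\arccos(2\phi-1)$ changes at a rate of at most $\|D\|<\pi$. It starts at $0$, and hence it cannot reach $\pi$ by $t=1$. Thus $\langle L(c),c\rangle>0$, which gives (ii).

Now assume (ii). We prove the other statements. The map $L$ permutes the simple ideals of $V$, and by Proposition 2.1 it preserves each of them. We may therefore assume that $V$ is simple. The case of rank one is trivial.

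*Case 1: $V=\mathcal L^n$.* Item (1) gives (i). Also $L=\mathrm{diag}(1,O)$, where $O$ is orthogonal and $-1\notin\sigma(O)$. The principal logarithm of $L$ is then a derivation as in (iii).

*Case 2: $V=\mathcal S^n$.* Item (3) gives (i). It also gives $U=\pm e^W$ with $W$ skew-symmetric and $\|W\|<\pi/2$. Take $D(X)=WX-XW$.

*Case 3: $V=\mathcal H_n$.* The maps $X\mapsto U\overline XU^*$ violate (ii), since $u^*U\bar u$ is a complex quadratic form in $\bar u$ and so has a nontrivial zero. Thus $L=M_U$, and Lemma 3.2 gives (i). By (2.1), $U$ is a scalar multiple of $e^W$ with $W$ skew-Hermitian and $\|W\|<\pi/2$. This gives (iii) as in Case 2.

For $n=3$, the angles are the mutual distances of three points in an open semicircle. We record that in this situation

$$\theta_1=\theta_2+\theta_3,\qquad\text{and hence}\qquad\theta_1+\theta_2+\theta_3<2\pi.\tag{3.1}$$

*Case 4: $V=\mathcal Q_n$ or $\mathcal O_3$.* Lemma 3.2 gives (i). It remains to prove (iv) for $L\in T$. By item (2), $L$ acts on the weight space of $\alpha$ by $e^{i\ell(\alpha)}$ for a unique $\ell(\alpha)\in(-\pi,\pi)$. We show that this odd function on $\Phi$ extends to a linear functional.

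If $\alpha+\beta+\gamma=0$ in $\Phi$, then $\ell(\alpha)+\ell(\beta)+\ell(\gamma)\in\{0,\pm2\pi\}$. Suppose that this sum is nonzero. After changing all signs if necessary, it equals $2\pi$, and then all three terms are positive.

Let $E_\alpha\subset V_{jk}$, $E_\beta\subset V_{kl}$ and $E_\gamma\subset V_{jl}$ be the real planes that carry the weights $\pm\alpha$, $\pm\beta$ and $\pm\gamma$. Since $\alpha-\beta$ is not a weight, $E_\alpha\circ E_\beta\subseteq E_\gamma$. The same holds for the other pairs. By the Peirce multiplication rules,
$$\mathrm{span}\{e_j,e_k,e_l\}+E_\alpha+E_\beta+E_\gamma$$
is an $L$-invariant subalgebra. It has rank three and two-dimensional off-diagonal Peirce spaces, so it is isomorphic to $\mathcal H_3$. The restriction of $L$ to it has the $\mathbf R_0$-property, and its angles add up to $2\pi$. This contradicts (3.1).

Hence $\ell(\alpha+\beta)=\ell(\alpha)+\ell(\beta)$ whenever $\alpha$, $\beta$ and $\alpha+\beta$ are roots. By induction on the height of a root, $\ell$ agrees with the linear functional defined by its values on the simple roots. ∎

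## 4. The spectrum as a set

Let $\Sigma$ be a subset of the unit circle that contains $1$ and is closed under conjugation. Call $\Sigma$ *resonant* if it contains points $e^{ia},e^{ib},e^{ic}$, not necessarily distinct, with
$$a,b,c\in(0,\pi),\qquad a+b+c=2\pi .$$

**THEOREM 4.1.** *For such a set $\Sigma$, the following are equivalent:*

*(a) On every Euclidean Jordan algebra, every algebra automorphism with $\sigma(L)\subseteq\Sigma$ has the **GUS**-property.*

*(b) $-1\notin\Sigma$, and $\Sigma$ is not resonant.*

*In particular, an algebra automorphism with $\|L-I\|<\sqrt3$ has the **GUS**-property, and $\sqrt3$ cannot be increased.*

*Proof.* Assume (b), and let $D$ be the principal logarithm of $L$. Take eigenvectors $x,y$ in the complexification of $V$, with eigenvalues $e^{ia},e^{ib}$ where $a,b\in(-\pi,\pi)$. If $x\circ y\ne0$, it is an eigenvector for $e^{i(a+b)}$. Then $|a+b|\neq\pi$, because $-1\notin\Sigma$. Also $|a+b|>\pi$ is impossible, because the triple $|a|,|b|,2\pi-|a+b|$ would make $\Sigma$ resonant. So in all cases
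$$D(x\circ y)=i(a+b)\,x\circ y=D(x)\circ y+x\circ D(y).$$
Thus $D$ is a derivation, and Theorem 3.3 gives (a).

If $-1\in\Sigma$, the map $\mathrm{diag}(1,-1,-1)$ on $\mathcal L^3$ violates (a). If $\Sigma$ is resonant, take $M_U$ on $\mathcal H_3$ with $U=\mathr{}\mathrm{diag}(1,e^{ia},e^{i(a+b)})$. Its spectrum lies in $\Sigma$, and it violates (a) by (2.1).

Finally, $\|L-I\|<\sqrt3$ means that all eigenvalues have arguments in $(-2\pi/3,2\pi/3)$. The choice $a=b=c=2\pi/3$ shows that the bound is sharp. ∎

**Remark.** The angle $2\pi/3$ also appears in Zeller-Meier's theorem [14] that logarithms of suitable Banach algebra automorphisms are derivations. The first half of the proof follows that idea.

The next example shows that the set $\sigma(L)$ does not decide the **GUS**-property in any simple algebra of rank at least three.

**Example 1.** Such an algebra consists of Hermitian matrices of order $n\ge3$. Let $R_t$ be the real rotation through the angle $t$ in the first two coordinates, and put $L_t(X)=R_tXR_t^T$. Then $L_t=e^{tD}$, where $D$ is a derivation with eigenvalues $0,\pm i,\pm2i$. So $L_{2\pi/5}$ and $L_{4\pi/5}$ both have the set of fifth roots of unity as their spectrum.

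The first has the **GUS**-property by Theorem 3.3. The second does not have the $\mathbf R_0$-property, because the real quadratic form $u^TR_{4\pi/5}u$ is indefinite.

## 5. Automorphisms with the same characteristic polynomial

A *cospectral pair* on $V$ will mean two algebra automorphisms with the same characteristic polynomial, of which the first has the **GUS**-property and the second does not have the $\mathbf R_0$-property.

Fix $N$ and let $\zeta=e^{2\pi i/N}$. We encode a unitary matrix $U$ with $U^N=I$ by
$$f(x)=\sum_jf_jx^j\in\mathbb Z[x]/(x^N-1),$$
where $f_j$ is the multiplicity of the eigenvalue $\zeta^j$. Every $f$ with nonnegative coefficients arises in this way, from a matrix of order $f(1)$. If $f(x)=f(x^{-1})$, the matrix can be taken real. The eigenvalues of $M_U$ are encoded by

$$f(x)f(x^{-1})\ \text{ on }\mathcal H_n,\qquad\qquad \tfrac12\big(f(x)^2+f(x^2)\big)\ \text{ on }\mathcal S^n .\tag{5.1}$$

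We write $\Omega=1+x+\dots+x^{N-1}$.

**THEOREM 5.1.** *There is a cospectral pair on $\mathcal S^n$ for every $n\ge3$.*

*Proof.* If $n=2k-1$ with $k\ge2$, take $N=4k+2$ and

$$B=\sum_{j=-k}^kx^j,\qquad f=B-x-x^{-1},\qquad g=B-x^k-x^{-k}-1+x^{2k+1}.\tag{5.2}$$

If $n=2m-2$ with $m\ge3$, take $N=4m$, write $c_j=x^j+x^{-j}$, and put

$$B=\sum_{j=0}^{m-1}x^{m-1-2j},\qquad f=2B-c_{m-3},\qquad g=2B-2c_{m-1}+c_{m+1}.\tag{5.3}$$

In each case $f$ and $g$ are symmetric, have nonnegative coefficients, and satisfy $f(1)=g(1)=n$. They therefore encode real orthogonal matrices $U$ and $U'$ of order $n$.

All exponents of $f$ have absolute value less than $N/4$. So the eigenvalues of $U$ have positive real parts, and $U$ is positive definite. The matrix $U'$ has eigenvalues with real parts of both signs. These are $\zeta$ and $-1$ in (5.2), and $\zeta^{m-3}$ and $\zeta^{m+1}$ in (5.3). By item (3), $M_U$ has the **GUS**-property and $M_{U'}$ does not have the $\mathbf R_0$-property.

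By Lemma 7.1 in the Appendix,
$$f(x)^2+f(x^2)=g(x)^2+g(x^2).$$
In view of (5.1), the two characteristic polynomials agree. ∎

**Example 2.** For $n=6$, the matrices $U$ and $U'$ are direct sums of plane rotations through $\frac\pi8(1,3,3)$ and $\frac\pi8(1,1,5)$, respectively. On the $21$-dimensional space $\mathcal S^6$, both automorphisms have the characteristic polynomial
$$\Big(\frac{\lambda^8-1}{\lambda+1}\Big)^3 .$$

**THEOREM 5.2.** *There is a cospectral pair on $\mathcal H_n$ for every $n\ge4$.*

*Proof.* By (2.1), (5.1) and Theorem 3.3, we need $f$ and $g$ with $f(1)=g(1)=n$ and $f(x)f(x^{-1})=g(x)g(x^{-1})$, such that the points encoded by $f$ lie in an open semicircle and those encoded by $g$ do not.

These requirements are preserved when $f$, $g$ and $n$ are multiplied by a positive integer. Every $n\ge4$ is a multiple of $4$, of $6$, or of an odd number that is at least $5$. So it is enough to treat these three cases.

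For $n=4$, take $N=13$ and the two classical difference sets
$$f=1+x+x^4+x^6,\qquad g=1+x+x^3+x^9 .$$
Both products equal $3+\Omega$. The largest cyclic gaps between exponents are $7>N/2$ for $f$ and $6<N/2$ for $g$.

For $n=6$, take $N=3$, $f=3+3x$ and $g=1+x+4x^2$. Both products equal $9+9\Omega$.

For $n=2k-1\ge5$, take $N=n$ and use complementation, a familiar device for homometric sets [10]:
$$f=2(1+x+\dots+x^{k-1})-x,\qquad g=2\Omega-f .$$
The two products agree because $\Omega f=\Omega^2=N\Omega$. The exponents of $f$ span an interval of length $k-1<N/2$. The exponents of $g$ are $1,k,k+1,\dots,N-1$, and their cyclic gaps are at most $k-1<N/2$. ∎

**THEOREM 5.3.** *There is a cospectral pair on $\mathcal Q_n$ for $n=3$, for $n=3l+1$ with $l\ge2$, and for $n=5l+1$ with $l\ge1$.*

*Proof.* Let $U=\mathrm{diag}(e^{i\varphi_j})$. The characteristic polynomial of $M_U$ is determined by the distances from $2\pi\mathbb Z$ of the $n(n-1)$ numbers $\varphi_j\pm\varphi_k$, $j<k$.

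If all these numbers lie in $(-\pi,\pi)$, then $M_U$ has the **GUS**-property by Theorem 3.3. If the points $e^{i\varphi_j}$ lie in no open semicircle, then the $\mathbf R_0$-property already fails on the subalgebra $\mathcal H_n$. In each case below, $\varphi$ is of the first kind and $\varphi'$ is of the second.

For $n=3$, take $\varphi=\frac\pi{13}(9,3,1)$ and $\varphi'=\frac\pi{13}(11,5,-7)$. Both give the distances $2j\pi/13$, $1\le j\le6$.

For $n=3l+1$, let all entries of $\varphi$ equal $\pi/3$. Let $\varphi'$ have $2l+1$ zero entries and $l$ entries $\pm2\pi/3$, with both signs present. All distances are $0$ or $2\pi/3$. The second value occurs $\binom n2$ times for $\varphi$, and $2l(2l+1)+\binom l2=\binom n2$ times for $\varphi'$.

For $n=5l+1$, let both vectors have $l$ zero entries. Let the other $4l+1$ entries be $2\pi/5$ in $\varphi$, and $\pm4\pi/5$ in $\varphi'$ with both signs present. For each vector, the nonzero distances are $2\pi/5$ and $4\pi/5$, and each occurs $2l(4l+1)=\binom{4l+1}2$ times. ∎

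## 6. Three algebras in which the eigenvalues decide

Both $\mathcal Q_4$ and $\mathcal O_3$ contain $\mathcal S^3$ and $\mathcal Q_3$, which carry cospectral pairs. Nevertheless, we have the following result.

**THEOREM 6.1.** *Let $L\in Aut(V)$.*

*(a) If $V=\mathcal H_3$, then $L$ has the **GUS**-property if and only if $-1\notin\sigma(L)$ and $\theta_1=\theta_2+\theta_3$.*

*(b) If $V=\mathcal Q_4$ or $V=\mathcal O_3$, then $L$ has the **GUS**-property if and only if $-1\notin\sigma(L)$ and*
$$\theta_1+\theta_2+\dots+\theta_{12}=4\theta_1+2\theta_2 .\tag{6.1}$$

*Proof.* By item (2), we may assume throughout that $-1\notin\sigma(L)$.

(a) The maps $X\mapsto U\overline XU^*$ are orthogonal with determinant $-1$ on $\mathcal H_3$, so they have the eigenvalue $-1$. Hence $L=M_U$. If $L$ has the **GUS**-property, (3.1) applies. Otherwise, the eigenvalues of $U$ cut the circle into three arcs, each shorter than $\pi$. The lengths of these arcs are the angles of $L$, and so $\theta_2+\theta_3=2\pi-\theta_1>\theta_1$.

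(b) We may assume that $L\in T$. For both algebras, $\Phi$ has type $D_4$. Let $\alpha_1,\alpha_2,\alpha_3,\delta$ be simple roots, with $\delta$ at the central node, and let
$$\alpha_4=-(\alpha_1+\alpha_2+\alpha_3+2\delta)$$
be the lowest root.

Composing a lift of $L$ with an automorphism of $\Phi$ changes neither the angles nor the validity of condition (iv) in Theorem 3.3. Using the affine Weyl group [3], we may therefore assume that $L$ has a lift in the fundamental alcove. This means that its values $a,b,c,d$ at $\alpha_1,\alpha_2,\alpha_3,\delta$ are nonnegative, and that
$$w:=2\pi-s-2d\ge0,\qquad\text{where } s=a+b+c .$$
Note that $L$ acts on the weight space of $\alpha_4$ by $e^{iw}$. Every permutation of $\alpha_1,\dots,\alpha_4$ extends to an automorphism of $\Phi$ that fixes $\delta$. So we may also assume that
$$w\ge a\ge b\ge c .$$
The values of the lift at the twelve positive roots are

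$$a,\ \ b,\ \ c,\ \ s+2d,\qquad\text{and}\qquad d+t\ \text{ for }\ t=0,\ a,\ b,\ c,\ b+c,\ a+c,\ a+b,\ s.\tag{6.2}$$

Let $\Theta$ denote the left side of (6.1).

Suppose that $L$ has the **GUS**-property. Take a lift as in (iv), and make it dominant by the Weyl group. Its values have the form (6.2) with $s+2d<\pi$, so they are the angles themselves. Then $\theta_1=s+2d$, $\theta_2=s+d$ and $\Theta=6s+10d$. This gives (6.1).

Now suppose that $L$ does not have the **GUS**-property. Then $s+2d>\pi$, that is, $w<\pi$. We show that $\Theta>4\theta_1+2\theta_2$.

The angles are obtained from (6.2) by replacing each value $v$ with $\min(v,2\pi-v)$. Since $\pi=d+(w+s)/2$, the ordering gives $d+a+c\le\pi$. So the angles are
$$a,\ \ b,\ \ c,\ \ w,\qquad\text{and}\qquad d+t\ \text{ for }\ t=0,\ a,\ b,\ c,\ b+c,\ a+c,\ \mu,\ \min(s,w),$$
where $\mu=\min(a+b,\,w+c)\ge a+c$. Because $-1\notin\sigma(L)$, we have $w\ne s$ and $a+b\ne w+c$.

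*Case 1: $w>s$.* Here $\mu=a+b$ and $\Theta=w+5s+8d$.

*Subcase 1.1: $w\ge s+d$.* Then $\theta_1=w$ and $\theta_2=s+d$. Hence
$$\Theta-4\theta_1-2\theta_2=3(s+2d-w)>0 .$$

*Subcase 1.2: $w<s+d$.* Then $\theta_1=s+d$, and $\Theta-6\theta_1=w-s+2d>0$.

*Case 2: $w<s$.* Here $\Theta=2w+3(a+b)+4c+8d+\mu$ and $\theta_1=d+\max(w,\mu)$.

*Subcase 2.1: $\mu\ge w$.* Since $a+b\ne w+c$,
$$\Theta-6\theta_1=2(w+c-\mu)+3(a+b-\mu)+2c+2d>0 .$$

*Subcase 2.2: $\mu<w$.* Then $\mu=a+b$, and $\Theta-6\theta_1=4(s-w)+2d>0$.

As $6\theta_1\ge4\theta_1+2\theta_2$, equation (6.1) fails in every case. ∎

*Proof of Theorem 1.1.* Rank one is trivial, and rank two is covered by item (1) of the Introduction. The simple algebras of higher rank are $\mathcal S^n$, $\mathcal H_n$ and $\mathcal Q_n$ with $n\ge3$, and $\mathcal O_3$. Theorem 6.1 shows that $\mathcal H_3$, $\mathcal Q_4$ and $\mathcal O_3$ are spectrally determined. Theorems 5.1–5.3 give cospectral pairs in all the other cases stated. ∎

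**Concluding Remarks.** The eigenvalue criterion of [7] has counterparts on $\mathcal H_3$, $\mathcal Q_4$ and $\mathcal O_3$. It has none on any other simple algebra of rank at least three, except possibly on the quaternion algebras not covered by Theorem 5.3. Two questions remain.

(1) Is $\mathcal Q_n$ spectrally determined for some $n\ge5$? Such an $n$ must satisfy $n\not\equiv1\pmod 3$ and $n\not\equiv 1\pmod 5$.

(2) Can all cospectral pairs on $\mathcal S^n$ be described?

## 7. Appendix

We verify the identity used in the proof of Theorem 5.1.

**LEMMA 7.1.** *Each of the pairs (5.2) and (5.3) satisfies $f^2-g^2=g(x^2)-f(x^2)$ in $\mathbb Z[x]/(x^N-1)$.*

*Proof.* Put $\varepsilon=x^{N/2}$, so that $\varepsilon^2=1$.

*Case 1: the pair (5.2).* Let $a=x+x^{-1}$, $b=x^k+x^{-k}$ and $\eta=1-\varepsilon$. Then $f=B-a$, $g=B-b-\eta$ and $\eta^2=2\eta$. Comparing exponents gives
$$aB=2B-\eta b,\qquad bB=\Omega+\eta,\qquad \eta B=2B-\Omega .$$
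Hence $(b+\eta-a)B=\eta(1+b)$, and
$$f^2-g^2=2\eta(1+b)+a^2-(b+\eta)^2=a^2-b^2 .$$
The substitution $x\mapsto x^2$ sends $a$, $b$, $\eta$ to $a^2-2$, $b^2-2$, $0$. So $g(x^2)-f(x^2)=a^2-b^2$ as well.

*Case 2: the pair (5.3).* Let $d_j=x^j-x^{-j}$. Then
$$f-g=-c_{m-1}d_1^2,\qquad f+g=4B-2c_{m-1}+d_{m-1}d_2 .$$
We also have
$$d_1B=d_m,\qquad c_{m-1}d_m=(1-\varepsilon)d_1,\qquad c_{m-1}^2=2+\varepsilon c_2,\qquad c_{m-1}d_{m-1}=-\varepsilon d_2 .$$
Using $d_1^2=c_2-2$ and $d_2^2=c_2^2-4$, we obtain
$$f^2-g^2=-d_1^2\big[4(1-\varepsilon)-2(2+\varepsilon c_2)-\varepsilon d_2^2\big]=\varepsilon d_1^2\,c_2(c_2+2)=\varepsilon c_2d_2^2 .$$
On the other hand, $g(x^2)-f(x^2)=c_{2m-2}d_2^2=\varepsilon c_2d_2^2$. ∎

## REFERENCES

[1] J.F. Adams, *Lectures on Exceptional Lie Groups*, University of Chicago Press, Chicago, 1996.

[2] P. Bhimasankaram, A.L.N. Murthy, G.S.R. Murthy, and T. Parthasarathy, *Complementarity problems and positive definite matrices*, Research Report, Indian Statistical Institute, Hyderabad, 2000.

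[3] N. Bourbaki, *Lie Groups and Lie Algebras, Chapters 4–6*, Springer-Verlag, Berlin, 2002.

[4] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, Oxford, 1994.

[5] M.S. Gowda, Y. Song, and G. Ravindran, *On some interconnections between strict monotonicity, GUS, and P properties in semidefinite linear complementarity problems*, Linear Alg. Appl., 370 (2003), pp. 355–368.

[6] M.S. Gowda and R. Sznajder, *Automorphism invariance of P- and GUS-properties of linear transformations on Euclidean Jordan algebras*, Math. Oper. Res., 31 (2006), pp. 109–123.

[7] M.S. Gowda and R. Sznajder, *Some global uniqueness and solvability results for linear complementarity problems over symmetric cones*, SIAM J. Optim., 18 (2007), pp. 461–481.

[8] M.S. Gowda, R. Sznajder, and J. Tao, *Some P-properties for linear transformations on Euclidean Jordan algebras*, Linear Alg. Appl., 393 (2004), pp. 203–232.

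[9] M.S. Gowda, J. Tao, and M. Moldovan, *Some inertia theorems in Euclidean Jordan algebras*, Linear Alg. Appl., 430 (2009), pp. 1992–2011.

[10] A.L. Patterson, *Ambiguities in the X-ray analysis of crystal structures*, Phys. Rev., 65 (1944), pp. 195–201.

[11] J. Rosenblatt and P.D. Seymour, *The structure of homometric sets*, SIAM J. Algebraic Discrete Methods, 3 (1982), pp. 343–350.

[12] J.L. Selfridge and E.G. Straus, *On the determination of numbers by their sums of a fixed order*, Pacific J. Math., 8 (1958), pp. 847–856.

[13] W.H. Yang and X. Yuan, *The GUS-property of second-order cone linear complementarity problems*, Math. Programming, 141 (2013), pp. 295–317.

[14] G. Zeller-Meier, *Sur les automorphismes des algèbres de Banach*, C. R. Acad. Sci. Paris Sér. A, 264 (1967), pp. 1131–1132.

[15] F. Zhang, *Quaternions and matrices of quaternions*, Linear Alg. Appl., 251 (1997), pp. 21–57.
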